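# The Price of Node-level Feedback in Feature-based Independent Cascade Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization in Independent Cascade models where each edge probability is either known or equal to $\mu(x_e^\top\theta^*)$. The features $x_e\in\mathbb R^d$ are given, and the link $\mu$ is smooth, has positive derivative, and stays away from $0$ and $1$. We determine what node-level feedback costs relative to edge-level feedback. Our results are minimax over networks with $n$ nodes, for a fixed seed budget, large $d$, and unrestricted computation.

If $n\ge d^8$ and the horizon satisfies $T\ge n^6$, the edge-level regret is $\tilde\Theta(n\sqrt{dT})$. The node-level regret has the same order if the hazard $-\log(1-\mu)$ is affine, as in the model of Yang and Truong (2021). It is $\tilde\Theta(nd\sqrt T)$ for every other link. For non-polynomial hazards, including the linear and logistic links, this is the first step of an infinite staircase. Up to $\mathrm{poly}(d)$ margins, if a cascade may reach $B\le n^{2/3}$ unknown edges on average and $T^{(j-2)/2}\le B\le T^{(j-1)/2}$ for an integer $j\ge2$, the node-level regret is $\tilde\Theta(n\sqrt{d^{\,j}T})$. Finally, learning from node-level feedback in $\mathrm{poly}(d,\log n)$ rounds is possible exactly when the hazard is a polynomial. For the linear link and $\log^2n\le d\le n^{1/36}$, it takes $\exp(\Theta(\sqrt{\log d\,\log n}))$ rounds.

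## 1. Introduction

This paper measures what is lost when an Independent Cascade (IC) model (Kempe et al. 2003) must be learned from node-level instead of edge-level feedback.

An IC model consists of a simple directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes, in which each edge $e$ is independently *live* with probability $p_e$. The nodes of a seed set $S$ are active at step $0$. An inactive node becomes active at step $s+1$ if a live edge enters it from a node activated at step $s$. The *spread* $f(S)$ is the expected final number of active nodes. In Online Influence Maximization (OIM), an agent chooses a set $S_t$ of at most $K$ seeds in each of $T$ independent rounds. Its regret is $\sum_t\mathbb E[f^*-f(S_t)]$, where $f^*=\max_{|S|\le K}f(S)$.

Under *edge-level feedback*, the agent sees which edges out of active nodes are live. Under *node-level feedback*, it sees only the activation times of the nodes.

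Large networks have too many edges to learn one at a time, so one assumes $p_e=\mu(x_e^\top\theta^*)$ for known features $x_e\in\mathbb R^d$ and a link $\mu$. Call $h=-\log(1-\mu)$ the *hazard*. When a set $b$ of edges tries to activate one node at the same step, node-level feedback reveals a single bit with mean

$$1-\exp\Big(-\sum_{e\in b}h(x_e^\top\theta^*)\Big).$$

Wen et al. (2017) treated the linear link $\mu(u)=u$ with edge-level feedback. Yang and Truong (2021) treated node-level feedback with the link $\mu(u)=1-e^{-u}$. For their link, the set $b$ acts as one *hyper-edge* with feature $\sum_{e\in b}x_e$.

Both papers obtain regret of order $\sqrt T$, which suggests that hiding the edges costs little. However, they concern different links, and the comparison involves only the exponent of $T$. The purpose of features is to let $d$, and not $n$, govern the speed of learning. We ask whether node-level feedback preserves this benefit.

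A small example shows the difficulty. Let $\theta^*$ encode an unknown pair in $[m]^2$ through two indicator vectors and a constant coordinate. For any guess of the pair, the number $z\in\{0,1,2\}$ of correct entries is linear in $\theta^*$. Take two edges into one node, with probabilities $\frac12\pm t(2z-1)$. Either edge alone distinguishes a half-correct guess from a wrong one. Together they fail with probability $\frac14-t^2(2z-1)^2$, which is the same for $z=0$ and $z=1$. An agent who sees only the node therefore has about $d^2$ guesses to try. It can separate the edges by seeding the tail of one of them, but it then gives up reward. The regret is set by the balance between these two costs.

**Contributions and Paper Organization.** We work under Assumption 3.1, which requires a smooth link on a compact interval and allows some edges to have known probabilities. The seed budget is fixed, $d$ is large, and computation is unrestricted. We prove three minimax results.

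1. *Node-level feedback is free only for affine hazards.* For $n\ge d^8$ and $T\ge n^6$, the edge-level regret is $\tilde\Theta(n\sqrt{dT})$. The node-level regret is $\tilde\Theta(n\sqrt{dT})$ if $h$ is affine and $\tilde\Theta(nd\sqrt T)$ otherwise (Theorem 6.1(a)).

2. *The price forms a staircase.* Let $k\le\infty$ be the degree of $h$, and let $B$ bound the expected number of unknown edges reached in a round. The node-level regret is
$$\tilde\Theta\big(n\sqrt{d^{\min(j,k)}\,T}\big),\qquad j=2+\lfloor2\log B/\log T\rfloor,$$
while the edge-level regret remains $\tilde\Theta(n\sqrt{dT})$. This holds for each fixed $j$, provided that $n\ge d^{\,j}B^{3/2}$ and $B$ is a $\mathrm{poly}(d)$ factor away from the jumps (Theorem 6.1(b)).

3. *The price can be superpolynomial.* With edge-level feedback, $\mathrm{poly}(d,\log n)$ rounds always suffice for small average regret. With node-level feedback, they suffice if and only if $h$ is a polynomial. For the linear link and $\log^2n\le d\le n^{1/36}$, the number of rounds needed is $\exp(\Theta(\sqrt{\log d\log n}))$ (Theorem 6.2).

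Section 2 reviews earlier work. Section 3 builds a confidence ellipsoid and linearizes the spread on it. Section 4 gives the algorithm, and Section 5 gives the lower bounds. Section 6 combines them, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2. Literature Reviews

Edge-level OIM is a combinatorial bandit with triggered arms (Wang and Chen 2017). For the linear link, Wen et al. (2017) obtained scaled regret $\tilde O(dn|\mathcal E|\sqrt T)$. Liu et al. (2023) improved the dependence on the number of triggered arms under smoothness conditions on the reward. These algorithms need only an offline approximation oracle.

Node-level OIM was introduced by Vaswani et al. (2015), who used the logarithmic parametrization of Netrapalli and Sanghavi (2012). Li et al. (2020) proved $\sqrt T$ regret for the Linear Threshold model. For IC models without features, Zhang et al. (2022) proved $\tilde O(n^{7/2}\sqrt T/\gamma)$, where $\gamma$ bounds from below the probability that a node resists all of its parents.

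The closest work is Yang and Truong (2021). For the link $1-e^{-u}$, they proved a confidence ellipsoid and a regret bound with main term $\tilde O(d\sqrt{G^*|\mathcal E|T})$, where $G^*$ depends on the network. The last three papers assume an oracle that optimizes jointly over seeds and parameters. We know of no earlier node-level regret bound for IC models that exploits linear or logistic features, and of no lower bound that depends on the link.

We take three ideas from Yang and Truong: hyper-edge features, an exploration phase with single seeds, and their diamond-shaped example, in which sure edges force two parents to act together. Our other borrowed tools are the following.

- The upper bound uses the Hellinger analysis of maximum likelihood (see Zhang 2006), the elliptical potential argument (Abbasi-Yadkori et al. 2011), barycentric spanners (Awerbuch and Kleinberg 2008), and phased elimination for misspecified linear bandits (Lattimore et al. 2020).
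- The lower bound uses the classical parity construction of sets with equal power sums, and the idea of amplifying a small bias through a network (Moore and Shannon 1956).

Rates of the form $\sqrt{d^{\,j}T}$ also occur in bandits whose reward is a polynomial of degree $j$ (Huang et al. 2021). There the degree is part of the reward model. Here it is created by the feedback, and it changes with the horizon.

## 3. Confidence Ellipsoid under Node-level Feedback

### 3.1. Assumptions and Preliminaries

**Assumption 3.1.** The link $\mu:I\to(0,1)$ is infinitely differentiable on a nondegenerate compact interval $I$, and $\mu'>0$. Each edge is either *known*, with a given probability in $[0,1]$, or *uncertain*, with a given feature $x_e\in\mathbb R^d$ and $p_e=\mu(x_e^\top\theta^*)$. The unknown parameter lies in
$$\Theta=\{\theta:x_e^\top\theta\in I\text{ for every uncertain edge }e\}.$$

Let $k$ be the degree of $h$ if $h$ is a polynomial, and let $k=\infty$ otherwise. The link of Yang and Truong has $k=1$. The linear and logistic links have $k=\infty$. Put $h_0=\min\{1,\min_Ih\}>0$.

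The *exposure* of an instance is the maximum, over $|S|\le K$, of the expected number of uncertain edges whose tail becomes active. For integers $n,d,T\ge2$ and $1\le B\le n^2$, define
$$\mathcal R^{\rm node}(n,d,B,T)=\sup_{\text{networks}}\ \inf_{\text{policies}}\ \sup_{\theta^*\in\Theta:\ \text{exposure}\le B}\text{Regret},$$
where the policies use node-level feedback. Define $\mathcal R^{\rm edge}$ in the same way. The choice $B=n^2$ imposes no restriction.

We write $\lambda=\log(nT)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu$, $K$ and the order $j$ under discussion. The symbol $\tilde\Theta$ hides such constants and a factor of at most $\lambda^3$.

**Trial processes.** We describe a round as a sequence of at most $n^2$ Bernoulli *trials* $b_1,b_2,\dots$ with outcomes $Y_1,Y_2,\dots$. The seed set and the earlier outcomes determine the next trial, or determine that the round ends. Given the past, trial $b$ succeeds with a probability $q_b$. The reward $F\in[0,1]$ is a function of the seed set and the outcomes.

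Under edge-level feedback, a trial is an edge with an active tail. Under node-level feedback, it is a hyper-edge: the nonempty set of edges from the nodes just activated to one inactive node. In both cases, $F$ is the fraction of nodes that are active.

**Definition 3.2.** Let $W$ be a compact convex subset of the unit ball of $\mathbb R^D$, and let $\gamma\in(0,1]$. A model $(q_b(w))_{w\in W}$ is *$\gamma$-regular* if every trial is of one of two kinds.

- It is *fixed*: $q_b$ does not depend on $w$. We then put $\phi_b=0$.
- It has $q_b(w)=1-\rho_bG_b(\psi_b^\top w)$, with known $\rho_b\in(0,1]$, $\|\psi_b\|\le1$ and $G_b$. Throughout $W$ we have $q_b\ge\gamma$, $\ \gamma\le G_b,|G_b'|\le1/\gamma$ and $|G_b''|\le1/\gamma$. We then put $\phi_b=\sqrt{\rho_b}\,\psi_b$.

We write $\bar f(S,w)=\mathbb E_{S,w}F$. For $q=q_b(w)$, $q'=q_b(w')$ and $z=\phi_b^\top(w'-w)$, Taylor's theorem gives
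$$(q'-q)^2\le\gamma^{-4}z^2\,q(1-q),\qquad|q'-q-\nabla q_b(w)^\top(w'-w)|\le\frac{z^2}{2\gamma},\tag{3.1}$$
and
$$\mathsf H_b(w,w'):=1-\sqrt{qq'}-\sqrt{(1-q)(1-q')}\ \ge\ \tfrac12\big(\sqrt{1-q}-\sqrt{1-q'}\big)^2\ \ge\ \frac{\gamma^3z^2}8.\tag{3.2}$$
The log-likelihood of one trial is $\gamma^{-2}$-Lipschitz in $w$. None of these bounds deteriorates when $\rho_b$ is small.

### 3.2. Confidence Ellipsoid

Let $l_t$ be the log-likelihood of the first $t$ rounds, and let $\hat w_t$ maximize it over $W$. Put $\mathbf M_t=\mathbf I+\sum_b\phi_b\phi_b^\top$, where the sum runs over the trials of those rounds.

**Theorem 3.3.** *Suppose the data come from a $\gamma$-regular model with parameter $w^*$. There is $\beta=C(\gamma)D\lambda$ such that, under any policy and with probability at least $1-T^{-2}$,*
$$\|\hat w_t-w^*\|_{\mathbf M_t}^2\le\beta\qquad\text{for all }0\le t\le T.$$

*Proof.* Let $W'\subseteq W$ be a $1/(n^2T)$-net of size at most $(3n^2T)^D$. For each $w\in W'$, the process
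$$\exp\Big(\tfrac12\big(l_t(w)-l_t(w^*)\big)+\sum_b\mathsf H_b(w,w^*)\Big)$$
is a nonnegative supermartingale, because each trial contributes a factor with conditional mean $(1-\mathsf H_b)e^{\mathsf H_b}\le1$. By the maximal inequality and a union bound, with probability at least $1-T^{-2}$ all these processes stay below $T^2|W'|$.

On this event, let $w\in W'$ be nearest to $\hat w_t$. There are at most $n^2T$ trials, so $l_t(w)\ge l_t(w^*)-\gamma^{-2}$. By (3.2),
$$\|w-w^*\|_{\mathbf M_t}^2\le4+8\gamma^{-3}\big(\log(T^2|W'|)+\gamma^{-2}\big).$$
Finally, $\|\hat w_t-w\|_{\mathbf M_t}\le1$. ∎

**Linearization on the ellipsoid.** Fix $\hat w\in W$ and $\mathbf M\succ0$. Define
$$\eta(b)=16\gamma^{-4}\beta\,\|\phi_b\|_{\mathbf M^{-1}}^2,\qquad\kappa=\min\Big\{1,\sum_i\eta(b_i)\Big\},\qquad J=\Big\{i:\sum_{l\le i}\eta(b_l)\le1\Big\}.$$
Thus $\kappa$ measures how unfamiliar a cascade is, and $J$ is its familiar initial part. Let $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$ and
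$$A_i=\mathbb E_{S,\hat w}[F\mid\mathcal F_{i-1},Y_i=1]-\mathbb E_{S,\hat w}[F\mid\mathcal F_{i-1},Y_i=0],$$
with $A_i=0$ if trial $i$ is deterministic. Put
$$U(S)=\mathbb E_{S,\hat w}\,\kappa,\qquad g(S)=\mathbb E_{S,\hat w}\sum_{i\in J}A_i\nabla q_{b_i}(\hat w).\tag{3.3}$$
Neither quantity involves $w^*$.

**Lemma 3.4.** *If $\|\hat w-w^*\|_{\mathbf M}^2\le\beta$, then every seed set satisfies $U(S)\le\frac32\,\mathbb E_{S,w^*}\kappa$ and*
$$\big|\bar f(S,w^*)-\bar f(S,\hat w)-g(S)^\top(w^*-\hat w)\big|\le3U(S).$$

The error is of order $U(S)$ and not $\sqrt{U(S)}$, and the constant does not depend on the length of the cascade.

## 4. Online Learning with Node-level Feedback

### 4.1. Challenges in Algorithm Design and Analysis

- Unless $h$ is affine, hyper-edges do not follow a generalized linear model in $\theta$. We first localize $\theta^*$. We then lift to tensor features, in which the hazard is almost linear.
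- The lifted model is slightly wrong, and a large cascade can magnify its error. We control this by one change of measure over the whole horizon.
- The radius in Theorem 3.3 would cost an extra factor $\sqrt D$ if we used it for optimism. We use the ellipsoid only to linearize the spread, and then estimate the spread from fresh rounds.

### 4.2. Online Learning Algorithm

Fix an order $j\ge1$, and a number $\Lambda\ge1$ such that $|h^{(i)}|\le i!\,\Lambda^i$ on $I$ for $1\le i\le j+1$. Set $s^*=\lceil8\lambda/h_0\rceil$, and define $\epsilon$ by
$$\Lambda\epsilon=\min\Big\{\frac{h_0}{8s^*},\ (BT\lambda)^{-1/(2j+2)}\Big\}.$$
If $j\ge k$, omit the second term of the minimum.

**Exploration phase.** We may assume that the features span $\mathbb R^d$, since otherwise we work in their span. Choose $d$ uncertain edges whose features have the largest absolute determinant, and use these features as the basis. By Cramer's rule, every feature now has entries in $[-1,1]$.

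Seeding the tail of an edge alone reveals the state of that edge at step $1$. Do this $\lceil Cd^2\lambda/\epsilon^2\rceil$ times for each basis edge, obtaining frequencies $\bar Y_1,\dots,\bar Y_d$. Let $\hat\theta\in\Theta$ minimize $\max_i|\mu(\theta_i)-\bar Y_i|$. By Hoeffding's inequality and $\min_I\mu'>0$, with probability at least $1-1/T$,
$$\|\hat\theta-\theta^*\|_\infty\le\epsilon/(2d).\tag{4.1}$$
Put
$$u_e=x_e^\top\hat\theta,\qquad\tilde x_e=\epsilon x_e/\sqrt d,\qquad y=\sqrt d\,(\theta^*-\hat\theta)/\epsilon.$$
Then $x_e^\top\theta^*=u_e+\tilde x_e^\top y$ and $\|\tilde x_e\|\le\epsilon$. Under (4.1), $\|y\|\le\frac12$.

**The lifted model.** Let $D=d+\dots+d^{\,j}\le2d^{\,j}$, and let $W$ be the unit ball of $\mathbb R^D$. Define
$$w^*=\big(y^{\otimes i}\big)_{i=1}^j,\qquad\psi_e=\Big(\frac{h^{(i)}(u_e)}{i!}\,\tilde x_e^{\otimes i}\Big)_{i=1}^j.$$
Under (4.1), $w^*\in W$. For a hyper-edge $b$, let $s_b$ be its number of uncertain edges, and let $\psi_b$ be the sum of their vectors $\psi_e$. Let $\rho_b$ be the probability that $b$ fails under $\hat\theta$. Set
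$$q_b(w)=\begin{cases}1-\rho_b\exp(-\psi_b^\top w)&\text{if }1\le s_b\le s^*,\\1-\rho_b&\text{otherwise.}\end{cases}$$
Call a trial *uncertain* if $s_b\ge1$. The agent *cuts* each round just before its $(BT+1)$-st uncertain trial and ignores the rest of the feedback. It takes $F$ to be the fraction of nodes active when the round ends or is cut.

**Elimination phase.** We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári 2020, Theorem 21.1). It states that every finite set of vectors $g\in\mathbb R^D$ has a *design* $\nu$ with the following properties. It is a distribution on at most $D^2$ of the vectors, the range of $\mathbf V_\nu=\sum_g\nu(g)gg^\top$ contains all the vectors, and $g^\top\mathbf V_\nu^+g\le D$ for each of them.

> **Algorithm 1 (Localize, Lift, Eliminate).**
>
> Run the exploration phase and form the lifted model. Restart the round count, and maintain $\hat w_t,\mathbf M_t$ as in Section 3.2. Let $\mathcal A_1$ consist of all sets of at most $K$ nodes. For $\ell=1,2,\dots$, until the horizon ends:
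>
> 1. While some $S\in\mathcal A_\ell$ has $U(S)>2^{-\ell}/\sqrt D$ for the current $(\hat w_t,\mathbf M_t)$, play such an $S$ once and update.
> 2. Freeze $\hat w$ and the vectors $g(S)$ of (3.3). Take a design $\nu$ for $\{g(S):S\in\mathcal A_\ell\}$. Play each $S$ in its support $\lceil T_\ell\,\nu(S)\rceil$ times, where $T_\ell=D^2+2\cdot4^\ell DK\lambda$.
> 3. Index the rounds of Step 2 by $s$, and let $\mathbf V=\sum_sg(S_s)g(S_s)^\top$. Compute
> $$\tilde f(S)=\bar f(S,\hat w)+\sum_sg(S)^\top\mathbf V^+g(S_s)\,\big(F_s-\bar f(S_s,\hat w)\big).$$
> Let $\mathcal A_{\ell+1}=\{S\in\mathcal A_\ell:\tilde f(S)\ge\max_{\mathcal A_\ell}\tilde f-18\cdot2^{-\ell}\}$.

The algorithm enumerates seed sets and evaluates expectations exactly. We make no claim about its running time.

### 4.3. Regret Analysis

**Lemma 4.1.** *Run Steps 1–3 for at most $T$ rounds on data from any $\gamma$-regular model. With probability at least $1-3T^{-2}$,*
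$$\sum_t\Big(\max_S\bar f(S,w^*)-\bar f(S_t,w^*)\Big)\le C(\gamma)\big(\sqrt{DKT\lambda}+D^{5/2}\lambda^2\big).\tag{4.2}$$

**Lemma 4.2.** *The lifted model is $\gamma$-regular, with $\gamma$ depending only on $\mu$. Under (4.1), the true success probability $q_b^*$ of every hyper-edge satisfies*
$$\big(q_b^*-q_b(w^*)\big)^2\le\chi\,q_b(w^*)\big(1-q_b(w^*)\big),\qquad\chi=\frac{C(\mu)}{BT\lambda}.$$

**Theorem 4.3.** *Under Assumption 3.1, for every $j\ge1$,*
$$\mathcal R^{\rm node}(n,d,B,T)\le Cn\Big(\sqrt{d^{\,j}KT\lambda}+d^{5j/2}\lambda^2+d^3\lambda^3(BT)^{1/(j+1)}\Big).\tag{4.3}$$
*If $j\ge k$, the factor $(BT)^{1/(j+1)}$ may be omitted. Moreover,*
$$\mathcal R^{\rm edge}(n,d,B,T)\le Cn\big(\sqrt{dKT\lambda}+d^3\lambda^2\big).\tag{4.4}$$
*Here $C$ depends only on $\mu$ and $\Lambda$.*

*Proof.* Exploration takes $O(d^3\lambda/\epsilon^2)$ rounds, each of which costs at most $n$. This gives the last term of (4.3). Failure of (4.1) adds at most $n$ to the regret. We therefore condition on an exploration outcome that satisfies (4.1).

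Let $\mathbb P^*$ be the true law of the cut rounds in the elimination phase. Let $\tilde{\mathbb P}$ be their law under the lifted model with parameter $w^*$. The two models differ only at uncertain trials.

**Comparison of spreads.** Under $\mathbb P^*$, a round has at most $B$ uncertain trials in expectation, so it is cut with probability at most $1/T$. We use the standard bound
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\tag{4.5}$$
for the Bernoulli divergence. By Lemma 4.2 and the chain rule, the divergence from the true law of one cut round to its lifted law is at most $B\chi\le C/T$. Pinsker's inequality gives
$$|f(S)/n-\bar f(S,w^*)|\le C/\sqrt T\qquad\text{for every }S.\tag{4.6}$$

**Change of measure.** Let $X_t\le BT$ count the uncertain trials read in round $t$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{X_t/(BT)}$ under $\mathbb P^*$ is at most $1+2/T$. Hence
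$$\mathbb P^*\Big(\sum_tX_t>3BT\lambda\Big)\le e^{2-3\lambda}\le1/T.$$
Let $Z$ be the likelihood ratio of $\mathbb P^*$ to $\tilde{\mathbb P}$, stopped after $\lfloor3BT\lambda\rfloor$ uncertain trials. Each of its factors has conditional second moment at most $1+\chi$. Thus $\tilde{\mathbb E}Z^2\le(1+\chi)^{3BT\lambda}\le C$.

Let $\mathcal B$ be the event that (4.2) fails. By Lemma 4.1 and the Cauchy–Schwarz inequality,
$$\mathbb P^*(\mathcal B)\le1/T+\big(\tilde{\mathbb E}Z^2\cdot\tilde{\mathbb P}(\mathcal B)\big)^{1/2}\le C/T.$$
Outside $\mathcal B$, (4.6) bounds the regret of the phase by $n$ times the right side of (4.2), plus $Cn\sqrt T$. This proves (4.3).

**Edge-level feedback.** Explore with $\epsilon=1$. Let
$$W=\{w:\|w\|\le1,\ u_e+\tilde x_e^\top w\in I\text{ for all uncertain }e\},\qquad q_e(w)=\mu(u_e+\tilde x_e^\top w),$$
and treat known edges as fixed trials. This model is regular with $D=d$ and $\rho_e=1$. Under (4.1), it is exactly correct at $w^*=y$. Lemma 4.1 then gives (4.4). ∎

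## 5. Lower Bounds

### 5.1. Terminology

A *gate* is a list of $r$ feature vectors, to be placed on $r$ uncertain edges with a common head. It *fires* if at least one of these edges is live.

A *gate family with parameters $(N,r,\delta,\epsilon)$* consists of gates $1,\dots,N$ and vectors $\theta_0,\dots,\theta_N$ with first coordinate $1$. We require the following for some number $q$.

- Gate $a$ fires with probability $q(1+\delta)$ under $\theta_a$. It fires with probability exactly $q$ under every other $\theta_{a'}$, including $\theta_0$.
- Every feature $x$ satisfies $x^\top\theta_a\in I$ and $|x^\top(\theta_a-\theta_0)|\le\epsilon$ for all $0\le a\le N$.

A whole gate thus tests one hypothesis and reveals nothing about the others. Note that $q\ge\min_I\mu$.

**Lemma 5.1.** *Let $j$ be an integer with $1\le j\le k$. For every $m\ge1$ and $0<\delta\le c$, there is a gate family in dimension $jm+1$ with $N=m^j$, $r=2^{2j-1}$, the given $\delta$, and $\epsilon=C\delta^{1/j}$. If $j=1$, each edge of gate $a$ has the same probability under all $\theta_{a'}$ with $a'\ne a$.*

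For the linear link, we will let $j$ grow, and this requires smaller gates.

**Lemma 5.2.** *Let $\mu(u)=u$, and let $u_0$ be the midpoint of $I$. For all $j,m\ge1$ and $R\ge C(I)\,j$, there is a gate family in dimension $(jm+1)^2$ with*
$$N=m^j,\qquad r\le j,\qquad\big((1-u_0)/R\big)^j\le\delta\le1,\qquad\epsilon=6j/R.$$

### 5.2. The Amplifying Network

Fix a gate family and an integer $L\ge2$. Put
$$\Gamma=(1+\delta)^L,\qquad\omega=\lceil10\Gamma L^2/q\rceil.$$
A *copy* of a gate has an entry node, $r$ middle nodes and an exit node. Edges of probability $1$ join the entry to the middle nodes. The uncertain edges of the gate join the middle nodes to the exit.

For each $a\in[N]$, *arm* $a$ consists of a root $o_a$ and $L$ layers, each containing $\omega$ copies of gate $a$. The arms use $n_1\le C\Gamma NrL^3$ nodes in total. The other $n-n_1$ nodes are *targets*, which have no outgoing edges. Each arm has the following known edges.

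| From | To | Probability |
|---|---|---|
| the root | each entry of layer $1$ | $L/(q\omega)$ |
| each exit of layer $s<L$ | each entry of layer $s+1$ | $1/(q\omega)$ |
| each exit of layer $L$ | each target | $1/(10L\Gamma)$ |

An arm resembles a critical branching process, which becomes slightly supercritical under its own hypothesis. Let $\pi_1$ be the probability that $o_a$ reaches a given target under $\theta_a$. Let $\pi_0$ be the same probability under any other hypothesis.

**Lemma 5.3.** *The following statements hold.*

1. *We have $\frac1{20}\le\pi_1\le\frac1{10}$, $\ \frac1{20\Gamma}\le\pi_0\le\frac1{10\Gamma}$, and $\pi_1-\pi_0\ge\frac1{20}(1-1/\Gamma)$.*
2. *Under every hypothesis, a non-root node of an arm reaches a given target with probability at most $1/(10L)$.*
3. *Under every hypothesis, the exposure is at most $Kr(1+\Gamma L^2/q)$.*

The network multiplies the bias $\delta$ by about $L$ while testing only $O(L^2)$ gates. This efficiency is what makes the lower bound tight.

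### 5.3. Regret Analysis

**Theorem 5.4.** *Consider a gate family with parameters $(N,r,\delta,\epsilon)$ in dimension at most $d$.*

*(a) There are constants $c,C_1$, depending only on $\mu$ and $K$, with the following property. If an integer $L$ satisfies*
$$\min\{N,L,1/\epsilon\}\ge C_1,\quad L\delta\le1,\quad n\ge C_1NrL^3,\quad B\ge C_1rL^2,\quad C_1^{\,r}TL^2\delta^2\le N,$$
*then*
$$\mathcal R^{\rm node}(n,d,B,T)\ge cn\min\{\epsilon^{-2},\,L\delta T\}.$$
*For the family of Lemma 5.1 with $j=1$, the same bound holds for $\mathcal R^{\rm edge}$.*

*(b) For each $\alpha\in(0,1)$ there is $C_2=C_2(\mu,K,\alpha)$ with the following property. Suppose that*
$$\delta\le1,\qquad n\ge C_2Nr\delta^{-3},\qquad T\le\min\{\epsilon^{-2}/C_2,\ N/C_2^{\,r}\}.$$
*Then there is a network on which every node-level policy has expected total reward at most $\alpha Tf^*$, for some $\theta^*$ with $f^*\ge n/40$.*

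*Proof.* We use the amplifying network. In both parts, $\Gamma$ is bounded by a constant. The condition on $n$ then makes $(n_1+K)/n$ as small as we wish. In particular, at least half of the nodes are targets.

Fix a policy, and let $\mathbb P_a$ be the law of its history under $\theta_a$. Call a round *irregular* if its seed set does not consist of exactly $K$ roots. Let $T_{\rm irr}$ count the irregular rounds, and let $T_a$ count the rounds in which $o_a$ is a seed.

**Information.** Only trials into exits depend on the parameter. If no middle node of a copy is a seed, its middle nodes are activated together, so the trial is the whole gate. By (4.5), a whole-gate trial in arm $a$ contributes at most
$$\mathrm{kl}\big(q,q(1+\delta)\big)\le\delta^2(1-\max_I\mu)^{-r}$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. A whole-gate trial in another arm contributes nothing. By Lemma 5.3(3), a round has at most $C\Gamma L^2$ whole-gate trials in expectation.

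Trials that involve only part of a gate occur in irregular rounds, at most $2K$ times per round. If such a trial has $s$ edges, its total hazard is at least $h_0s$ and changes by at most $Cs\epsilon$ between $\theta_0$ and $\theta_a$. For small $\epsilon$, (4.5) bounds its contribution by
$$Ce^{-h_0s}\big(e^{Cs\epsilon}-1\big)^2\le C\epsilon^2,$$
uniformly in $s$. The chain rule now gives
$$\overline{\mathrm{KL}}:=\frac1N\sum_{a=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\epsilon^2\,\mathbb E_0T_{\rm irr}+C^r\,\Gamma TL^2\delta^2/N.\tag{5.1}$$
For the family with $j=1$, (5.1) also holds under edge-level feedback. In that case only the uncertain edges of arm $a$ distinguish $\theta_0$ from $\theta_a$, and each observation of one contributes $O(\delta^2)$.

Since $\sum_aT_a\le KT$, Pinsker's and Jensen's inequalities give
$$\frac1N\sum_{a=1}^N\frac{\mathbb E_aT_a}T\le\frac KN+\sqrt{\overline{\mathrm{KL}}/2}.\tag{5.2}$$

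**Proof of (a).** Here $\Gamma\le e$. Fix a target that is not a seed, and let $\pi(s)$ be the probability that seed $s$ reaches it. Decreasing events in a product space are positively correlated (Harris 1960). The target is therefore missed with probability at least $\prod_{s\in S}(1-\pi(s))$. Equality holds for sets of roots, because the arms have disjoint edges.

By Lemma 5.3, every non-root seed has $\pi(s)\le\pi_0/2$, and every seed has $\pi(s)\le1/10$. Given an irregular seed set, fill its non-root and empty positions with unused roots. This lowers the product by at least $0.9^{K-1}\pi_0/2$. So, under every hypothesis, an irregular round has regret at least
$$0.9^{K-1}\pi_0\,n/4-n_1-K\ge cn.$$

Next, consider a set of $K$ roots that omits $o_a$, under $\theta_a$. Exchanging one root for $o_a$ does not lower the expected number of active non-targets. It raises the expected number of active targets by at least
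$$0.9^{K-1}(\pi_1-\pi_0)\,n/2\ge cnL\delta,$$
because $1-1/\Gamma\ge L\delta/2$. Hence, under $\theta_a$, every round without $o_a$ costs at least $cnL\delta$.

Let $c_0$ be a small constant. If $\mathbb E_0T_{\rm irr}\ge c_0\epsilon^{-2}$, the regret under $\theta_0$ is at least $cn\epsilon^{-2}$. Otherwise, (5.1) gives $\overline{\mathrm{KL}}\le1/8$ for large $C_1$. By (5.2), some $a$ then has $\mathbb E_aT_a\le T/2$, and the regret under $\theta_a$ is at least $cnL\delta T$. Lemma 5.3(3) shows that all these instances have exposure at most $B$.

**Proof of (b).** Let $A=16K/\alpha$ and $L=\lceil A/\delta\rceil$. Then $L\ge A$ and $A\le\Gamma\le e^{A+1}$. Under $\theta_a$ with $a\ge1$, we have $f^*\ge\pi_1n/2\ge n/40$. By Lemma 5.3, every set that omits $o_a$ has spread at most
$$\frac{Kn}{10A}+n_1+K\le\frac{\alpha n}{80}\le\frac{\alpha f^*}2.$$
For large $C_2$, (5.1) and (5.2) give an $a$ with $\mathbb E_aT_a\le\alpha T/2$. The total reward under this $\theta_a$ is at most $\alpha Tf^*$. ∎

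**Remark 5.5.** All the hypotheses have first coordinate $1$. For the linear link on $[0,1]$, a known edge of probability $p$ is therefore an ordinary edge with feature $(p,0,\dots,0)$. After rescaling the features, our lower bounds for the linear link with unrestricted exposure apply to the model of Wen et al. (2017) without any known edges.

## 6. The Price of Node-level Feedback

**Theorem 6.1.** *Suppose Assumption 3.1 holds, $K$ is fixed, and $d$ exceeds a sufficiently large constant.*

*(a) If $n\ge d^8$, $T\ge n^6$ and $B=n^2$, then*
$$\mathcal R^{\rm edge}=\tilde\Theta(n\sqrt{dT}),\qquad\mathcal R^{\rm node}=\begin{cases}\tilde\Theta(n\sqrt{dT})&\text{if }h\text{ is affine},\\\tilde\Theta(nd\sqrt T)&\text{otherwise.}\end{cases}$$

*(b) Fix an integer $j\ge2$. If $n\ge d^{\,j}B^{3/2}$ and*
$$d^{\,2j^2}\,T^{(j-2)/2}\le B\le d^{-2j^2}\,T^{(j-1)/2},\tag{6.1}$$
*then*
$$\mathcal R^{\rm edge}=\tilde\Theta(n\sqrt{dT}),\qquad\mathcal R^{\rm node}=\tilde\Theta\Big(n\sqrt{d^{\min(j,k)}\,T}\Big).$$

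*Proof.* We first establish a general lower bound. Let $1\le i\le k$ be a fixed integer. Suppose that $d$ and $B$ are large, $T\ge d^{\,i}$, and $n\ge d^{\,i}B^{3/2}$. Use Lemma 5.1 with order $i$ and
$$m=\Big\lfloor\frac{d-1}i\Big\rfloor,\qquad L=\Big\lfloor\sqrt{\frac B{C_1r}}\Big\rfloor,\qquad\delta=\frac1L\sqrt{\frac N{C_1^{\,r}T}}.$$
Then $cd^{\,i}\le N\le d^{\,i}$ and $\delta\le1/L$, so $\delta$ and $\epsilon$ are small. Also $C_1NrL^3\le d^{\,i}B^{3/2}\le n$. All conditions of Theorem 5.4(a) hold, and we obtain
$$\mathcal R^{\rm node}\ge cn\min\Big\{\sqrt{d^{\,i}T},\ \frac{(BT)^{1/i}}d\Big\}.\tag{6.2}$$
For $i=1$, the same bound holds for $\mathcal R^{\rm edge}$.

**Proof of (a).** The minimax regret is nondecreasing in $B$. For the lower bounds, apply (6.2) with $B=d^4$ and $i\le\min(2,k)$. The first term of the minimum is then the smaller one.

For the upper bounds, apply (4.4), and apply (4.3) with order $\min(2,k)$. Since $T\ge n^6\ge n^4d^{16}$, we have $d^3(n^2T)^{1/3}\le d\sqrt T$ and $d^5\le\sqrt T$. The leading terms therefore dominate, up to a factor $\lambda^3$.

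**Proof of (b).** Condition (6.1) implies $T\ge d^{\,8j^2}$. For $i\le j$, its left inequality gives
$$(BT)^{1/i}\ge(BT)^{1/j}\ge d^{\,2j}\sqrt T\ge d\sqrt{d^{\,i}T}.$$
The lower bounds follow from (6.2) with $i=1$ and $i=\min(j,k)$.

For the upper bounds, apply (4.4), and apply (4.3) with order $\min(j,k)$. The terms $d^{5j/2}$ and $d^3$ are at most $\sqrt T$. If $k\le j$, the factor involving $B$ is absent. If $k>j$, the right inequality of (6.1) gives
$$d^3(BT)^{1/(j+1)}\le d^{\,3-2j^2/(j+1)}\sqrt T\le d\sqrt T.\qquad∎$$

We next ask how soon learning becomes useful. For either kind of feedback, define the *learning time*
$$\tau(n,d)=\min\{T\ge2:\mathcal R(n,d,n^2,T)\le nT/100\}.$$

**Theorem 6.2.** *Suppose Assumption 3.1 holds and $K$ is fixed.*

*(a) For every link, $\tau^{\rm edge}(n,d)\le Cd^3\log^2(nd)$.*

*(b) The time $\tau^{\rm node}(n,d)$ is bounded by a polynomial in $d$ and $\log n$ if and only if $h$ is a polynomial.*

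*(c) Let $n$ be large and $\log^2n\le d\le n^{1/36}$. For the linear link,*
$$\tau^{\rm node}(n,d)=\exp\big(\Theta(\sqrt{\log d\,\log n})\big).$$
*The upper bound holds for every link that is analytic on a neighborhood of $I$, including the logistic link.*

*Proof.* Part (a) follows from (4.4). For the lower bounds in (b) and (c), we use Theorem 5.4(b) with $\alpha=1/2$. It gives regret at least $nT/80$ at every horizon that it covers.

**Proof of (b).** If $k<\infty$, then (4.3) with $j=k$ gives $\tau^{\rm node}\le Cd^{3k}\log^3(nd)$.

If $k=\infty$, fix any $j$, and let $n=d^{\,5j^2}$ with $d$ large. Apply Lemma 5.1 with $m=\lfloor(d-1)/j\rfloor$ and $\delta=d^{-j^2}$. Then $N\ge cd^{\,j}$, $\ \epsilon\le Cd^{-j}$, and $C_2Nr\delta^{-3}\le n$. Hence $\tau^{\rm node}\ge cd^{\,j}$, while $\log n=5j^2\log d$. Since $j$ is arbitrary, no polynomial bound exists.

**Proof of (c), lower bound.** Put
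$$j=\Big\lfloor\tfrac13\sqrt{\log n/\log d}\Big\rfloor,\qquad m=\big\lfloor(\sqrt d-1)/j\big\rfloor,\qquad R=d^{\,j}.$$
Then $2\le j\le d^{1/4}$, and $m\ge d^{1/5}$ for large $n$. Lemma 5.2 gives a family with
$$d^{\,j/5}\le N\le d^{\,j},\qquad r\le j,\qquad\delta\ge d^{-2j^2},\qquad\epsilon=6jd^{-j}.$$
Thus $C_2Nr\delta^{-3}\le d^{\,9j^2}\le n$. The constant $C_2$ does not depend on $j$, so Theorem 5.4(b) covers every $T\le d^{\,j/6}$. This range has length $\exp(\Omega(\sqrt{\log d\log n}))$.

**Proof of (c), upper bound.** By Cauchy's estimates, one value of $\Lambda$ works for all orders. Let
$$\Xi=\exp\big(\sqrt{\log d\log n}\big),\qquad j=\big\lceil\sqrt{\log n/\log d}\,\big\rceil\ge6,\qquad T=\lceil\Xi^{12}\rceil.$$
For large $n$, we have $d,\lambda\le\Xi$, $\ d^{\,j}\le\Xi^2$, and $n^{1/(j+1)}\le\Xi$. So (4.3) with $B=n^2$ is at most
$$Cn\big(\Xi^{3/2}\sqrt T+\Xi^7+\Xi^8T^{1/7}\big)=o(nT).\qquad∎$$

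The lower bounds in Theorem 6.2 do not come from competing with the exact optimum. Theorem 5.4(b) allows any fixed $\alpha>0$, so over the same horizons, up to constants, no policy can guarantee even an $\alpha$-fraction of the optimal reward.

## 7. Conclusion

Yang and Truong chose the link $1-e^{-u}$ because it makes the node-level likelihood tractable. Under Assumption 3.1, it is also the only link, up to an affine change of its argument, for which node-level and edge-level feedback have the same minimax regret up to logarithms. For every other link, node-level feedback squares the effective dimension at long horizons. For non-polynomial hazards, larger cascades raise the effective dimension to arbitrarily high powers.

Several questions remain. Our bounds are not tight in $K$ or within the $\mathrm{poly}(d)$ margins between the steps of the staircase. For the logistic link, we know that the learning time is superpolynomial, but we have not matched the upper bound of Theorem 6.2(c). We also have not shown that the optimal rates can be reached efficiently with an approximation oracle.

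## Appendix A. Proofs of Technical Lemmas

### A.1. Proof of Lemma 3.4

Fix $S$. Pad each round with deterministic dummy trials, so that all rounds have the same length. Let $\mathbb P$ and $\mathbb P'$ be the laws under $\hat w$ and $w^*$, with trial probabilities $q_i$ and $q_i'$. By (3.1) and the Cauchy–Schwarz inequality,
$$(q_i'-q_i)^2\le\eta(b_i)\,q_i(1-q_i)/16.$$
The same bound holds with $q_i$ and $q_i'$ interchanged.

The event $\{i\in J\}$ belongs to $\mathcal F_{i-1}$. Define
$$\xi_i=\mathbf 1\{i\in J\}\,\frac{(q_i'-q_i)(Y_i-q_i)}{q_i(1-q_i)},\qquad Z_i=\prod_{l\le i}(1+\xi_l),\qquad Q_i=\max_{0\le l\le i}(Z_l-1)^2,$$
with $\xi_i=0$ for deterministic trials. Write $Z$ and $Q$ for the final values. Then $Z$ is the density, relative to $\mathbb P$, of the law $\mathbb P''$ that uses $q'$ on $J$ and $q$ afterwards.

The conditional variances $v_i=\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$ satisfy $\sum_iv_i\le\kappa/16$. Put $s=\mathbb E(Z-1)^2$. Doob's inequality gives $\mathbb EQ\le4s$, so
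$$s=\mathbb E\sum_iZ_{i-1}^2v_i\le\mathbb E\big[(2+2Q)\kappa/16\big]\le\mathbb E\kappa/8+s/2.$$
Hence $s\le\mathbb E\kappa/4$ and $\mathbb EQ\le\mathbb E\kappa$.

The variable $\kappa$ is determined by the outcomes in $J$. Therefore
$$\mathbb E'\kappa=\mathbb E[Z\kappa]\le\mathbb E\kappa+\sqrt{s\,\mathbb E\kappa^2}\le\tfrac32\mathbb E\kappa.$$
Interchanging $\hat w$ and $w^*$ in this argument proves the first claim.

For the second claim, note that $\mathbb P'$ and $\mathbb P''$ agree until a trial falls outside $J$, and that $\kappa=1$ when this happens. Thus
$$|\mathbb E'F-\mathbb E''F|\le\mathbb E'\kappa\le\tfrac32\mathbb E\kappa.\tag{A.1}$$
The martingale $\mathbb E[F\mid\mathcal F_i]$ has increments $\Delta_i=A_i(Y_i-q_i)$. By orthogonality of martingale increments,
$$\mathbb E''F-\mathbb EF=\mathbb E\sum_iZ_{i-1}\xi_i\Delta_i=\mathbb E\sum_{i\in J}A_i(q_i'-q_i)+\mathbb E\sum_i(Z_{i-1}-1)\xi_i\Delta_i.\tag{A.2}$$
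Since $F\in[0,1]$, we have $\mathbb E[\sum_{i>l}\Delta_i^2\mid\mathcal F_l]\le1/4$. Summation by parts gives
$$\mathbb E\sum_iQ_{i-1}\Delta_i^2=\mathbb E\sum_l(Q_l-Q_{l-1})\sum_{i>l}\Delta_i^2\le\mathbb EQ/4.$$
By the Cauchy–Schwarz inequality, the last term of (A.2) has absolute value at most
$$(\mathbb E\kappa/16)^{1/2}(\mathbb EQ/4)^{1/2}\le\mathbb E\kappa/8.$$

Finally, by (3.1), replacing $q_i'-q_i$ with $\nabla q_{b_i}(\hat w)^\top(w^*-\hat w)$ changes it by at most $\eta(b_i)$. Since $|A_i|\le1$, this changes the first term on the right of (A.2) by at most $\mathbb E\kappa$. Together with (A.1), the total error is at most $(\frac32+\frac18+1)\,\mathbb E\kappa\le3U(S)$. ∎

### A.2. Proof of Lemma 4.1

We intersect three events, each of probability at least $1-T^{-2}$. The first is the event of Theorem 3.3.

**Accuracy.** In epoch $\ell$, fix $S\in\mathcal A_\ell$ and write $a_s=g(S)^\top\mathbf V^+g(S_s)$. Step 2 has at most $2T_\ell$ rounds, and $\mathbf V\succeq T_\ell\mathbf V_\nu$. Therefore
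$$\sum_sa_sg(S_s)=g(S),\qquad\sum_sa_s^2\le D/T_\ell,\qquad\sum_s|a_s|\le\sqrt{2D}.$$
Given the history before Step 2, its rewards are independent. By Hoeffding's inequality,
$$\Big|\sum_sa_s\big(F_s-\bar f(S_s,w^*)\big)\Big|\le2^{-\ell}$$
except with probability $2e^{-4K\lambda}$. A union bound over at most $n^{2K}$ sets and $T$ epochs gives the second event.

When Step 1 ends, Lemma 3.4 bounds the linearization error on $\mathcal A_\ell$ by $3\cdot2^{-\ell}/\sqrt D$. Hence
$$|\tilde f(S)-\bar f(S,w^*)|\le2^{-\ell}+3\cdot2^{-\ell}\,\frac{1+\sqrt{2D}}{\sqrt D}\le9\cdot2^{-\ell}.$$
An optimal set is thus never removed, and every set in $\mathcal A_\ell$ has gap at most $72\cdot2^{-\ell}$.

**Regret in Step 2.** Epochs with $2^{-\ell}\le\sqrt{DK\lambda/T}$ contribute at most $72\sqrt{DKT\lambda}$ in total. The other epochs contribute at most
$$\sum_\ell144\cdot2^{-\ell}\,T_\ell\le C\big(D^2+\sqrt{DKT\lambda}\big).$$

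**Regret in Step 1.** Let $\kappa_t$ be the value of $\kappa$ in round $t$, computed from $\mathbf M_{t-1}$. Let $z_t=\sum_b\|\phi_b\|^2_{\mathbf M_{t-1}^{-1}}$, summed over the trials of that round. Then $\det\mathbf M_t\ge(1+z_t)\det\mathbf M_{t-1}$ and $\min\{1,z_t\}\le2\log(1+z_t)$. It follows that
$$\sum_t\kappa_t\le C\beta D\log(1+n^2T)\le CD^2\lambda^2.$$
For $X\in[0,1]$, we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. The resulting supermartingale gives the third event:
$$\sum_t\mathbb E[\kappa_t\mid\text{past},S_t]\le2\sum_t\kappa_t+4\log T.$$
By Lemma 3.4, a Step 1 round of epoch $\ell$ satisfies
$$\mathbb E[\kappa_t\mid\text{past},S_t]\ge\tfrac23\,2^{-\ell}/\sqrt D.$$
Its gap is at most $72\cdot2^{-\ell}$, which is at most $108\sqrt D$ times this conditional mean. The Step 1 rounds therefore contribute at most $CD^{5/2}\lambda^2$. ∎

### A.3. Proof of Lemma 4.2

If $s_b=0$ or $\rho_b=0$, the trial is fixed and the lifted probability is exact. For the remaining trials, $0<\rho_b\le e^{-h_0s_b}$.

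We have $\|\psi_e\|\le\sum_{i\ge1}(\Lambda\epsilon)^i\le2\Lambda\epsilon$. So $\|\psi_b\|\le h_0/4$ whenever $s_b\le s^*$, and then $q_b(w)\ge1-e^{-3h_0/4}$ on $W$. Regularity follows with $G_b(t)=e^{-t}$.

The true failure probability of $b$ is $\rho_be^{-t_b}$, where
$$t_b=\sum_{e\in b\text{ uncertain}}\big(h(u_e+\tilde x_e^\top y)-h(u_e)\big),\qquad|t_b|\le s_b\Lambda\epsilon\le\frac{s_bh_0}{8s^*}.$$
Let $\chi_b=(q_b^*-q_b(w^*))^2/[q_b(w^*)(1-q_b(w^*))]$.

Suppose that $s_b\le s^*$. Taylor's theorem gives $|t_b-\psi_b^\top w^*|\le s_b(\Lambda\epsilon)^{j+1}$, and the difference is zero if $j\ge k$. Both $t_b$ and $\psi_b^\top w^*$ lie in $[-1,1]$. So either $\chi_b=0$, or
$$\chi_b\le Ce^{-h_0s_b}s_b^2(\Lambda\epsilon)^{2j+2}\le\frac C{BT\lambda}.$$
Suppose instead that $s_b>s^*$. Then
$$\chi_b\le C\rho_be^{2|t_b|}\le Ce^{-h_0s^*/2}\le C(nT)^{-4}\le\frac C{BT\lambda}.\qquad∎$$

### A.4. Proof of Lemma 5.1

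Index the gates by $a\in[m]^j$. Let
$$\theta_a=(1,\mathbf e_{a_1},\dots,\mathbf e_{a_j}),\qquad\theta_0=(1,0,\dots,0),$$
where $\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors of $\mathbb R^m$. Fix a gate $a$. Let $v_l(\theta)$ be twice coordinate $a_l$ of block $l$, minus the first coordinate. This is a linear function with values $\pm1$ on the hypotheses. All $v_l$ equal $+1$ exactly at $\theta_a$.

Since $j\le k$, there is an interior point $u\in I$ with $h^{(j)}(u)\ne0$. Let $\varsigma$ be the sign of this derivative, and let $t>0$ be small. The gate has one edge for each subset $P\subseteq[j]$ and each $\sigma\in\{\pm1\}^j$ with $\prod_l\sigma_l=\varsigma$. This gives $2^{2j-1}$ edges. Choose the feature of the edge so that, on the hypotheses,
$$x^\top\theta=u+t\Big(\sum_{l\in P}\sigma_lv_l(\theta)+\sum_{l\notin P}\sigma_l\Big).$$
These values lie in $I$, and they vary by at most $2jt$ between hypotheses.

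Define
$$H_\pm=\sum_{\sigma:\ \prod_l\sigma_l=\pm\varsigma}h\Big(u+t\sum_l\sigma_l\Big).$$
For fixed $P$, substitute $\sigma_lv_l$ for $\sigma_l$ on $P$. This shows that the total hazard of the edges belonging to $P$ is $H_+$ if $\prod_{l\in P}v_l=1$, and $H_-$ otherwise.

If some $v_l=-1$, each case occurs for exactly half of the sets $P$. The gate then has hazard $2^{j-1}(H_++H_-)$, whichever hypothesis holds. At $\theta_a$, it has hazard $2^jH_+$. Applying the fundamental theorem of calculus in each coordinate, the excess is
$$2^{j-1}(H_+-H_-)=2^{j-1}\varsigma\int_{[-t,t]^j}h^{(j)}(u+t_1+\dots+t_j)\,dt_1\cdots dt_j.$$
For small $t$, this lies between $ct^j$ and $Ct^j$. Hence $\delta$ is a continuous function of $t$ of order $t^j$. Every small $\delta$ is attained, with $2jt\le C\delta^{1/j}$.

If $j=1$, then $v_1=-1$ under every hypothesis other than $\theta_a$. This proves the last claim. ∎

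### A.5. Proof of Lemma 5.2

Use the tensor squares of the hypotheses in Section A.4. For a fixed gate $a$, let $z\in\{0,\dots,j\}$ be the number of blocks in which the hypothesis agrees with $a$, with $z=0$ for $\theta_0$. Every polynomial in $z$ of degree at most $2$ is a linear function of the new parameter.

Consider
$$P(z)=1-R^{-j}\,z(z-1)\cdots(z-j+1).$$
It equals $1$ at $z=0,\dots,j-1$, and it equals $1-j!/R^j$ at $z=j$. Every complex root $\zeta$ satisfies $(|\zeta|+j)^j\ge R^j$, so $|\zeta|\ge R/2$ when $R\ge2j$.

Write $P(z)=\prod_\zeta(1-z/\zeta)$ and group the conjugate roots. This gives $P=P_1\cdots P_r$ with $r\le j$, where each $P_i$ is real, has degree at most $2$, and satisfies $P_i(0)=1$. For $0\le z\le j$,
$$|P_i(z)-1|\le(1+2j/R)^2-1\le6j/R.$$

Give edge $i$ the probability $1-(1-u_0)P_i(z)$. This is linear in the parameter. It equals $u_0$ under $\theta_0$ and is always within $6j/R$ of $u_0$, so it lies in $I$. The gate fails with probability $(1-u_0)^rP(z)$. Therefore
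$$q=1-(1-u_0)^r\in[u_0,1],\qquad q\delta=(1-u_0)^r\,j!/R^j.$$
The stated bounds on $\delta$ follow. ∎

### A.6. Proof of Lemma 5.3

Fix arm $a$ and a target, and put $q'=q(1+\delta)$. A *path* chooses one copy in each layer. It is *open* if all of its gates fire and all known edges along it, from the root to the target, are live. Let $X$ count the open paths. Under $\theta_a$,
$$\mathbb EX=\omega^L\cdot\frac L{q\omega}\cdot(q\omega)^{-(L-1)}\cdot(q')^L\cdot\frac1{10L\Gamma}=\frac1{10}.$$
Under any other hypothesis, the mean is $1/(10\Gamma)$. This proves the upper bounds on $\pi_1$ and $\pi_0$.

We next bound the second moment under $\theta_a$. At most $\omega^{2L-|P|}$ ordered pairs of distinct paths share their copies in exactly the layers $P\subsetneq[L]$. Split $P$ into maximal runs of consecutive layers. Relative to $(\mathbb EX)^2$, a run of length $s$ contributes the factor
$$\omega^{-s}(q')^{-s}(q\omega)^{s-1}\le\frac1{q\omega}.$$
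This factor is multiplied by $q\omega/L$ if the run contains layer $1$, and by $10L\Gamma$ if it contains layer $L$. No run contains both.

An initial or final run therefore has weight at most $1/L$, and any other run has weight at most $1/(10L^2)$. There are at most $L$ possible initial runs, $L$ final runs and $L^2$ others. Summing over $P$ gives
$$\mathbb E[X(X-1)]\le\frac1{100}\cdot2\cdot2\cdot\Big(1+\frac1{10L^2}\Big)^{L^2}\le\frac1{20}.$$
Since $\mathbf 1\{X=1\}\ge X-X(X-1)$, we obtain $\pi_1\ge\mathbb P(X=1)\ge1/20$.

Now switch off each firing gate independently with probability $\delta/(1+\delta)$. This produces the law of the arm under any other hypothesis. On $\{X=1\}$, the unique open path survives with probability $1/\Gamma$. Hence
$$\pi_0\ge\frac1{20\Gamma},\qquad\pi_1-\pi_0\ge\frac{1-1/\Gamma}{20}.$$
This proves part 1.

From an exit in layer $s$, the expected number of open paths to the target is at most $(1+\delta)^{L-s}/(10L\Gamma)\le1/(10L)$. An entry or middle node can reach the target only through the exit of its copy. This proves part 2.

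Finally, the same path count shows that one seed activates, in expectation, at most $L\Gamma/q$ entries in each later layer. It also lies in at most one copy. Each copy has $r$ uncertain edges, and there are at most $K$ seeds. This proves part 3. ∎
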